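# Counting the Local Minima of Distributionally Robust Fair PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary principal component analysis has no spurious local minima, while its fair and distributionally robust variant is fitted by local descent with random restarts. We ask how many local minima the two-group model of Vu, Tran, Yue and Nguyen can have. In dimension $d$ there are $O(d^6)$ strict local minima for every number of components, although algebraic degree bounds are exponential. The same bound holds for a broad class of semialgebraic criteria of the two subgroup errors. Conversely, any positive ambiguity radius can create $\Omega(d^2)$ strict local minima, even without a fairness penalty. For one component the answer is $\Theta(d^2)$. The upper bound rests on an oscillation theorem for sums of eigenvalues of a symmetric pencil, proved by averaging over all orderings of the eigenvalues.

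## 1 Introduction

A projection that represents a population well on average may represent one of its subgroups poorly. Fair principal component analysis (PCA) therefore replaces the average reconstruction error by a nonlinear function of the subgroup errors. This can destroy the benign landscape of ordinary PCA. Vu et al. (2022) run Riemannian descent from twenty random points to fit their distributionally robust model, and Fries et al. (2026) also use restarts for worst-case PCA. How many different local minima can such a search encounter?

Existing theory mainly concerns global optima of convex criteria. Samadi et al. (2018) introduced a min-max model, and Tantipongpipat et al. (2019) proved that its semidefinite relaxation is exact for two groups. Shen et al. (2025) reduced that case to a univariate concave problem. Xu et al. (2026) characterized a regularized optimum as a reweighted PCA solution under an eigengap condition. The robust criterion contains square roots of the subgroup errors, so it is not convex in them, and Vu et al. address only convergence to stationarity. We know of no earlier count of its local minima.

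Elimination gives a poor count, because a sum of $k$ eigenvalues can have algebraic degree $\binom dk$. Over the complex numbers such growth does occur: Bravo et al. (2023) exhibit combinations of algebraic branches with factorially many zeros. We show that the real landscape is much simpler.

**Contributions.**

- We prove that two-group robust fair PCA has $O(d^6)$ strict local minima, uniformly in the data, the parameters and the number $k$ of components.
- We construct $\Omega(d^2)$ strict local minima for every $k$. This order is optimal for $k=1$ and $k=d-1$.
- We prove that if $h(t)$ is any linear combination of the eigenvalues of a symmetric pencil with simple spectrum, then any polynomial expression $Q(t,h,h')$ changes sign $O(d^6)$ times. Only the constant depends on $\deg Q$.

The third result builds on the Wronskian bounds of Voorhoeve and van der Poorten (1975) and Koiran et al. (2015), and on Khovanskii's (1991) use of Rolle's theorem along curves. Averaging a Rolle inequality over choices of basis appears in Novikov and Yakovenko (1996). Wronskians also enter a recent polynomial bound for Abelian integrals (arXiv:2612.22725). Wronskian bounds concern linear families of functions, and linearizing $Q$ by its monomials would make the exponent of $d$ grow with $\deg Q$. Our argument avoids this loss. All proofs are in the appendix.

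## 2 Distributionally Robust Fair PCA

### 2.1 The Model

Groups $a\in\{0,1\}$ have proportions $p_a>0$ and second moment matrices $M_a\succeq0$ of size $d$. Fix $1\le k<d$ and put $r=d-k$. An orthonormal matrix $V\in\mathbb R^{d\times k}$ enters the objective only through $P=I-VV^\top$. We therefore work on the Grassmannian $\mathcal G$ of orthogonal projections of rank $r$. The subgroup errors are
$$x(P)=(x_0,x_1)=\big(\langle P,M_0\rangle,\langle P,M_1\rangle\big).$$

Vu et al. minimize the average error plus $\lambda\ge0$ times the absolute error gap, in the worst case over Wasserstein-type balls of radii $\varepsilon_a\ge0$. Their Section 3.2 evaluates this worst case as $J(P)=\Phi(x(P))$, where $\Phi=\max\{\Phi_0,\Phi_1\}$ and
$$\Phi_a(x)=\psi_a(p_a+\lambda,x_a)+\psi_{1-a}(p_{1-a}-\lambda,x_{1-a}),\qquad
\psi_a(\upsilon,s)=\begin{cases}\upsilon(\sqrt s+\sqrt{\varepsilon_a})^2,&\upsilon\ge0,\\ \upsilon(\sqrt s-\sqrt{\varepsilon_a})_+^2,&\upsilon<0.\end{cases}\tag{1}$$

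### 2.2 Criteria and Traps

**Definition 2.1 (Criterion).** A criterion is a continuous semialgebraic function $\Phi:[0,\infty)^2\to\mathbb R$ with no local minimizer in $(0,\infty)^2$. Its complexity is the sum of the degrees of the polynomials in a description of its graph.

**Lemma 2.2.** The function $\Phi$ defined by (1) is a criterion, and its complexity is bounded by an absolute constant.

The two-group objectives of Samadi et al. and Xu et al. are also criteria of bounded complexity.

**Definition 2.3 (Trap).** An open set $U\subseteq\mathcal G$ is a trap for $J$ if $\inf_UJ<\inf_{\partial U}J$.

Every trap contains a local minimizer and remains a trap under small uniform perturbations of $J$. Finitely many strict local minimizers lie in pairwise disjoint traps. So do the connected components of a sublevel set $\{J\le c\}$.

## 3 The Number of Local Minima

**Theorem 3.1 (Upper bound).** For every criterion $\Phi$, all $M_0,M_1\succeq0$ and all $k$, the function $J=\Phi\circ x$ has at most $Cd^6$ pairwise disjoint traps. Hence it has at most $Cd^6$ strict local minimizers, and each sublevel set has at most $Cd^6$ components. If $k\in\{1,d-1\}$, these bounds improve to $Cd^2$. The constant $C$ depends only on the complexity of $\Phi$, and is absolute for model (1).

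**Theorem 3.2 (Lower bound).** Fix any parameters in (1) such that $\varepsilon_a>0$ and $\lambda\ne p_a$ for some $a$. For all $d\ge10$ and $1\le k<d$, there are $M_0,M_1\succ0$ for which $J$ has at least $\lfloor(d-10)/8\rfloor^2$ strict local minimizers.

### 3.1 Reduction to Four Curves

Suppose that $M_0+tM_1$ has simple eigenvalues $\mu_1(t)<\dots<\mu_d(t)$ for every real $t$. For a set $S$ of $r$ indices, let $P_S(t)$ be the corresponding spectral projection and put $h_S=\sum_{i\in S}\mu_i$. First-order perturbation theory gives
$$x(P_S(t))=\big(h_S(t)-th_S'(t),\ h_S'(t)\big).\tag{2}$$
Let $\mathcal S$ consist of $\{1,\dots,r\}$, $\{1,\dots,r-1,r+1\}$ and their images under $i\mapsto d+1-i$.

**Proposition 3.3 (Location of minimizers).** For each criterion there is a nonzero polynomial $Q(t,y,z)$, of degree bounded in terms of the complexity, such that the following hold for a dense set of pairs $M_0,M_1\succ0$.

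1. The matrix $M_0+tM_1$ has simple spectrum for all real $t$.
2. For each $S\in\mathcal S$, all real zeros of $Q(t,h_S,h_S')$ are simple.
3. With at most four exceptions, every local minimizer of $J$ is $P_S(t)$ for some $S\in\mathcal S$ and one of these zeros $t$.

Section 4 counts these zeros.

### 3.2 A Quadratic Model

For the lower bound we take both matrices close to multiples of the identity. A rescaling of $J$ then converges to
$$G(P)=\langle P,A\rangle-\langle P,B\rangle^2,\tag{3}$$
where the symmetric matrices $A,B$ can be prescribed freely.

**Proposition 3.4 (Quadratically many traps).** If $4m+6\le d/2+1$, then for every $1\le r<d$ some function (3) has $m^2$ pairwise disjoint traps.

The construction reuses one space of polynomials of degree $m+2$ at $m$ different scales, and creates $m$ traps at each scale.

**Remark 3.5 (Robustness alone suffices).** Theorem 3.2 allows $\lambda=0$. In that case the quadratic count requires noncommuting matrices. Indeed, $\Phi$ is then concave, so a strict local minimizer is also one for the linearization of $\Phi$. For commuting positive definite matrices it therefore corresponds to $k$ of the $d$ joint eigenvalues cut off by a line. Dey (1998) showed that there are $O(dk^{1/3})$ such sets.

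**Remark 3.6 (What remains open).** For $2\le k\le d-2$ we do not close the gap between $d^2$ and $d^6$. The constructed minima are very shallow, and our results do not bound the probability that a random restart succeeds.

## 4 Oscillation of Eigenvalue Sums

**Theorem 4.1 (Sign changes).** Let $M_0,M_1$ be real symmetric $d\times d$ matrices such that $M_0+tM_1$ has simple eigenvalues $\mu_1(t)<\dots<\mu_d(t)$ for all real $t$. Put $E=\operatorname{span}\{1,t,\mu_1,\dots,\mu_d\}$. For every $h\in E$ and every real polynomial $Q$ of degree at most $q$, the function $Q(t,h(t),h'(t))$ changes sign at most $C_qd^6$ times on $\mathbb R$.

Below, implied constants depend only on $q\ge1$. Any finite number of sign changes survives a small perturbation of $Q$ and $h$. We may thus assume that $\{Q=Q_z=0\}$ has dimension at most one, and it suffices to treat almost every $h\in E$.

### 4.1 Wronskians

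Write $W(u_1,\dots,u_m)$ for the Wronskian and $Z(u)$ for the number of distinct zeros of $u$ on a given interval. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. We use two further known facts. The first is the classical Sylvester identity, valid for any derivation and any list $\mathbf f$ of functions:
$$W\big(W(\mathbf f,u_1),\dots,W(\mathbf f,u_m)\big)=W(\mathbf f)^{m-1}\,W(\mathbf f,u_1,\dots,u_m).\tag{4}$$

**Lemma 4.2 (Koiran et al., 2015, Theorem 9).** If $u_1,\dots,u_m$ are linearly independent and analytic on an interval, every nonzero $u$ in their span satisfies
$$Z(u)\le m-1+2\sum_{l=1}^mZ\big(W(u_1,\dots,u_l)\big).$$

The cited theorem is stated for $u=\sum_lu_l$. To obtain this form, truncate the list at the last $u_l$ occurring in $u$, and replace $u_l$ by $u-u_1-\dots-u_{l-1}$.

### 4.2 The Surface of All Orderings

Let $\chi(t,\zeta)=\det(\zeta I-M_0-tM_1)$. Regard $\mu=(\mu_1,\dots,\mu_d)$ as variables and consider the equations
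$$\prod_{i=1}^d(\zeta-\mu_i)=\chi(t,\zeta)\ \text{ identically in }\zeta,\qquad Q(t,y,z)=0.\tag{5}$$
Let $\Sigma$ be the set of real solutions $(t,\mu,y,z)$ with $Q_z\ne0$. It consists of $d!$ disjoint copies of one smooth surface, one for each ordering of the eigenvalues. We call these copies *sheets*. The functions $(t,y)$ are local coordinates on $\Sigma$. Let $\partial_t,\partial_y$ be the coordinate vector fields and set
$$\xi=\partial_t+z\,\partial_y.$$

Put $n=\dim E\le d+2$. Take $f_1=1$, $f_2=t$, and generic linear forms $f_3,\dots,f_n$ in $\mu$. On every sheet, $f_1,\dots,f_n$ is a basis of $E$. With Wronskians taken along $\xi$, define for $0\le j\le n$
$$W_j=W(f_1,\dots,f_j),\qquad R_j=W(f_1,\dots,f_j,y),\qquad F_j=W(f_1,\dots,f_j,h)-R_j,$$
with the conventions $W_0=W_{n+1}=1$. Here $h$ is the same function of $t$ on every sheet, and only the basis changes. We have $F_0=h-y$, $F_1=h'-z$ and $F_n=-R_n$. Identity (4) gives
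$$\xi\Big(\frac{F_j}{W_{j+1}}\Big)=\frac{W_jF_{j+1}}{W_{j+1}^2},\qquad 0\le j<n.\tag{6}$$

A polynomial has *size* $s$ if its degree is at most $sd^2$ in $(t,\mu)$ and at most $s$ in $(y,z)$. A rational function has size $s$ if it is a quotient of two such polynomials. Put $\Delta=\prod_i\chi_\zeta(t,\mu_i)$, which has no zero on $\Sigma$.

**Lemma 4.3 (Sizes).** Each minor of $(\xi^sf_l)_{0\le s\le n,\,1\le l\le n}$ is a polynomial in $(t,\mu)$ of size $O(d)$ divided by $\Delta^{2n}$. Each $R_j$ has size $O(d)$, with a power of $\Delta Q_z$ as denominator.

### 4.3 Two Applications of Rolle's Theorem

The functions $W_j$ and $R_j$ are given by the same formulas on all sheets, so Bézout's theorem controls them on all sheets together. The next two lemmas remove the dependence on $h$.

**Lemma 4.4 (Zeros on an algebraic curve).** Let $\alpha$ be a real rational function of size $O(d)$ whose denominator has no zero on $\Sigma$. For all $h\in E$, $\eta\in\mathbb R$ and $1\le j<n$, there are $O(d!\,d^5)$ points of $\Sigma$ with
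$$\alpha=\eta,\qquad F_j=0,\qquad \mathrm d\alpha\wedge \mathrm dF_j\ne0.$$

For $0\le j\le n-2$, let $T_j$ be the subset of $\Sigma$ on which $F_j=F_{j+1}=0$ and $W_{j+1}W_{j+2}\ne0$.

**Lemma 4.5 (Recursion).** For almost every $h\in E$, we have $|T_{n-2}|=O(d!\,d^5)$ and
$$|T_j|\le|T_{j+1}|+O(d!\,d^5),\qquad0\le j\le n-3.$$

Each zero of $Q(t,h,h')$ gives $d!$ points of $T_0$, so the factorial cancels.

## Appendix A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.2.** Formula (1) is continuous in $x$ and jointly semialgebraic in $x$ and the parameters, which bounds the complexity. On the open quadrant put $c_a=1+\sqrt{\varepsilon_a/x_a}$. For either sign of $\upsilon$, the function $\psi_a(\upsilon,\cdot)$ is $C^1$ and its derivative at $x_a$ is at least $\upsilon c_a$. Both $\Phi_0$ and $\Phi_1$ therefore have derivative at least $p_0+p_1=1$ in the direction $(1/c_0,1/c_1)$. Their maximum decreases in the opposite direction. ∎

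### A.2 Proofs of Section 3

**Proof of Proposition 3.3.**

*The polynomial.* Consider the set of $(t,x)\in\mathbb R\times(0,\infty)^2$ such that either $\Phi$ is not differentiable at $x$, or $\partial_{x_1}\Phi=t\,\partial_{x_0}\Phi$ there. By quantifier elimination, this set is semialgebraic of bounded complexity. It has empty interior, because $\Phi$ is differentiable on a dense open set and is nowhere locally constant. After the substitution $x=(y-tz,z)$, it thus lies in the zero set of a nonzero squarefree polynomial $Q(t,y,z)$ of bounded degree.

*The dense set.* Symmetric matrices with a repeated eigenvalue have codimension two. Hence, for an open dense set of pairs, $M(w)=w_0M_0+w_1M_1$ has simple spectrum for all real $w\ne0$. We may also require that $M_1$ has no zero entry in an eigenbasis of $M_0$. Then no $P\in\mathcal G$ commutes with both matrices.

Replacing $M_a$ by $M_a+\tau_aI$ preserves these properties and adds $r(\tau_0+\tau_1t)$ to $h_S$. The map
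$$(t,\tau_0,\tau_1)\mapsto\big(t,\ h_S+r\tau_0+r\tau_1t,\ h_S'+r\tau_1\big)$$
is a diffeomorphism of $\mathbb R^3$. The singular set of $\{Q=0\}$ has dimension at most one. By Sard's theorem, for almost every $\tau$ the curve traced by $t$ avoids this singular set and meets the smooth part transversally. This proves statements 1 and 2.

*The minimizers.* Let $P$ be a local minimizer. Since $\Phi$ has no local minimizer in the open quadrant, some neighborhood of $P$ is not mapped by $x$ onto a neighborhood of $x(P)$. In particular, $\mathrm dx(P)$ is not surjective.

The projection $P$ is critical for $\langle\cdot,M\rangle$ exactly when it commutes with $M$. It follows that $\mathrm dx(P)$ has rank one and that $P$ commutes with $M(w)$, where $w$ spans the annihilator of the range of $\mathrm dx(P)$. Normalize $w$ to be $(1,t)$ or $(0,1)$. Then $P$ is the spectral projection of $M(w)$ for some index set $S$.

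We show that $S\in\mathcal S$ by the index argument for openness (cf. Agrachev and Sachkov, 2004, Chapter 20). The Hessian of $\varphi=\langle\cdot,M(w)\rangle$ at $P$ is diagonal, with entries $2(\mu_j-\mu_i)$ for $i\in S$ and $j\notin S$. If $S\notin\mathcal S$, it has at least two entries of each sign, so it is indefinite on every hyperplane.

Choose a linear function $u$ of $x$ with $\mathrm du(P)\ne0$, and a small coordinate box around $P$ having $u$ as a coordinate. On the slice $u=u(P)$, the function $\varphi$ takes values above and below $\varphi(P)$. By continuity and the intermediate value theorem on nearby slices, the image of the box under $(u,\varphi)$ contains a neighborhood of $(u(P),\varphi(P))$. Since $u$ and $\varphi$ are independent linear functions of $x$, this is a contradiction.

The case $w=(0,1)$ gives at most four points. Otherwise $P=P_S(t)$. If $\Phi$ is differentiable at $x(P)$, its gradient annihilates the range of $\mathrm dx(P)$, so it is a multiple of $(1,t)$. Whether or not $\Phi$ is differentiable there, (2) and the choice of $Q$ give $Q(t,h_S,h_S')=0$. ∎

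**Proof of Theorem 3.1.** Finitely many disjoint traps survive a small perturbation of the data, so we may assume the conclusions of Proposition 3.3. Each trap contains a local minimizer. Simple zeros are sign changes, so Theorem 4.1 bounds the number of all local minimizers by $4+4C_qd^6$, where $q=\deg Q$.

If $k\in\{1,d-1\}$, then $h_S$ is $\mu_i$ or $\operatorname{tr}(M_0+tM_1)-\mu_i$ for one index $i$. Since $\mu_i'=-\chi_t/\chi_\zeta$, the expression $\chi_\zeta^qQ(t,h_S,h_S')$ is a polynomial of degree at most $qd$ in $(t,\mu_i)$. Its simple zeros are isolated intersections with the curve $\chi=0$. By Bézout's theorem there are at most $qd^2$ for each $S$. ∎

**Proof of Proposition 3.4.** Up to an additive constant, the substitution $P\mapsto I-P$ preserves the family (3). We may therefore assume $r\le d/2$.

*Step 1: from one variable to traps.* Define
$$f(t)=t^2+\min_{P\in\mathcal G}\langle P,A-2tB\rangle.$$
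Call $[s,s']$ a *dip* of $f$ if some interior value is below both $f(s)$ and $f(s')$. We claim that $\{P:s<\langle P,B\rangle<s'\}$ is then a trap for $G$.

For $b=\langle P,B\rangle$ we have $G(P)=b^2+\langle P,A-2bB\rangle\ge f(b)$. So $G\ge\min\{f(s),f(s')\}$ on the boundary. Let $t^*$ minimize $f$ on $[s,s']$, and let $P^*$ attain $f(t^*)$. The quadratic $t^2+\langle P^*,A-2tB\rangle$ dominates $f$ and equals it at the interior point $t^*$, so its vertex is $t^*$. Thus $\langle P^*,B\rangle=t^*$ and $G(P^*)=f(t^*)$, which proves the claim.

It remains to produce $m^2$ dips with disjoint interiors. These amount to finitely many strict inequalities, so pointwise approximation preserves them.

*Step 2: the scales.* We choose polynomials $\pi_1,\dots,\pi_m$ vanishing at zero, one after another. At stage $i$, choose nodes $0<s_{i,0}<\dots<s_{i,m}<1/2$ below all earlier nodes, and so small that $\sum_{j<i}\pi_j^2\le1/4$ at each of them. Put
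$$\pi_i(t)=C_i\,t\prod_{l=0}^m(t-s_{i,l}),$$
with $C_i$ so large that $\pi_i^2\ge8$ at the midpoint of every interval $[s_{i,l-1},s_{i,l}]$. Finally, choose $1=\eta_1>\dots>\eta_m>0$ decreasing so quickly that $\sum_{j>i}(\eta_j/\eta_i)\pi_j^2\le1/4$ on $[0,1/2]$ for every $i$.

*Step 3: a quadratic matrix polynomial.* Let $\ell_i$ be the linear form in $u=(u_0,\dots,u_{m+2})$ with $\ell_i(1,t,\dots,t^{m+2})=\pi_i(t)$. Let $L(t)$ be the symmetric matrix, of order $2m+3$, of the form
$$u_0^2+2\sum_{i=1}^m\sqrt{\eta_i}\,v_i\ell_i(u)+\sum_{i=1}^m\eta_iv_i^2+K\sum_{j=0}^{m+1}(u_{j+1}-tu_j)^2.$$
As $K\to\infty$, its least eigenvalue tends to the minimum $\nu(t)$ of its Rayleigh quotient on the subspace $u=u_0(1,t,\dots,t^{m+2})$. On that subspace $\|u\|^2=\varrho(t)u_0^2$, with $1\le\varrho\le2$ on $[0,1/2]$. By a Schur complement, $\nu(t)+\eta_i$ has the same sign as
$$1+\eta_i\varrho(t)-\sum_{j=1}^m\frac{\eta_j}{\eta_j+\eta_i}\,\pi_j(t)^2.$$
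This is at least $1/2$ at the nodes of stage $i$, and at most $3-4<0$ at the midpoints between them. Thus $\nu$ has $m^2$ dips with disjoint interiors. Fix $K$ so large that $\lambda_{\min}(L(t))$ has them too.

*Step 4: a linear pencil.* Multiply $L$ by a positive constant so that its $t^2$ coefficient $L_2$ satisfies $L_2\preceq I$, and write $I-L_2=D^\top D$. The form
$$(v,w)\mapsto v^\top L(t)v+\|tDv-K'w\|^2+t^2\|w\|^2,\qquad v,w\in\mathbb R^{2m+3},$$
has a matrix $A'-2tB'+t^2I$ of order $4m+6$. Its least eigenvalue tends to $\lambda_{\min}(L(t))$ as $K'\to\infty$. For the upper estimate, take $w=tDv/K'$. For the lower estimate, note that minimizing unit vectors have $\|w\|=O(1/K')$ and that the last two terms are nonnegative.

Fix a large $K'$ and set
$$A=A'\oplus(-K''I_{r-1})\oplus K''I_{d-r-4m-5},\qquad B=B'\oplus0.$$
The last block has nonnegative order by assumption. For large $K''$, on $[0,1/2]$ we have
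$$f(t)=t^2+\lambda_{\min}(A'-2tB')-(r-1)K''.$$
This function has the required dips. ∎

**Proof of Theorem 3.2.** By symmetry assume $\varepsilon_1>0$ and $\lambda\ne p_1$. Choose $\bar x_1>\varepsilon_1$, and then $\bar x_0$ so large that $\Phi=\Phi_0$ near $\bar x$. There $\Phi(x)=\phi_0(x_0)+\phi_1(x_1)$ is smooth, with $\phi_0'>0$, $\phi_0''\le0$ and $\phi_1''<0$. Evaluating derivatives at $\bar x$, put
$$\kappa=-\phi_1'/\phi_0',\qquad\gamma=-\tfrac12(\kappa^2\phi_0''+\phi_1'')>0.$$
Take $A,B$ from Proposition 3.4 with $m=\lfloor(d-10)/8\rfloor$, and set
$$M_0=\frac{\bar x_0}rI+\theta\kappa B+\frac{\theta^2\gamma}{\phi_0'}A,\qquad M_1=\frac{\bar x_1}rI+\theta B.$$
These matrices are positive definite for small $\theta>0$. Taylor's formula gives, uniformly on $\mathcal G$,
$$J=\Phi(\bar x)+\gamma\theta^2G+O(\theta^3).$$
So $J$ has $m^2$ disjoint traps for small $\theta$.

Now perturb the data into the dense set of Proposition 3.3, keeping these traps. By the proof of Theorem 3.1, there are finitely many local minimizers. Each is strict, since all sufficiently close points with the same value would also be local minimizers. ∎

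### A.3 Proofs of Section 4

We repeatedly use the quotient rule in the following form. Suppose a vector field has polynomial coefficients over a common denominator $D$, all of size $s$. It maps $g/D^e$ to $\tilde g/D^{e+2}$, where the size of $\tilde g$ exceeds that of $g$ by at most $2s$. The fields $\partial_t,\partial_y,\xi$ have this form with $D=\Delta Q_z$ and $s=O(1)$.

**Proof of Lemma 4.3.** Put $\delta_i=\chi_\zeta(t,\mu_i)$. From $\mu_i'=-\chi_t(t,\mu_i)/\delta_i$ and induction, $\delta_i^{2s}\mu_i^{(s)}$ is a polynomial in $(t,\mu_i)$ of degree at most $2sd+1$.

By multilinearity, it suffices to consider minors whose columns come from distinct members of $1,t,\mu_1,\dots,\mu_d$. Multiply the column of $\mu_i$ by $\delta_i^{2n}$. All entries become polynomials of degree $O(d^2)$, and each unused factor $\delta_i^{2n}$ has degree $O(d^2)$ too. The minor times $\Delta^{2n}$ therefore has degree $O(d^3)$, which is size $O(d)$.

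For $R_j$, expand along the last column and apply the quotient rule to $\xi^sy$ for $s\le n$. ∎

**Proof of Lemma 4.4.**

*Degrees.* Consider the complex solutions of (5) at which the numerator of $\alpha-\eta$ vanishes. Near each point to be counted, they form a smooth curve. Let $Y_1,Y_2,\dots$ be the smooth projective models of the irreducible components through these points. Each is defined over $\mathbb R$, because its component has a smooth real point.

Let $\beta$ be a rational function of size $s$. Summing over the components on which its denominator is not identically zero, we claim that
$$\sum_i\deg(\beta|_{Y_i})=O(d!\,d^3s).\tag{7}$$
The left side counts the points with $\beta=c$ for a generic complex $c$. These are distinct isolated solutions of $d+3$ equations in $\mathbb C^{d+1}\times\mathbb C^2$, of bidegrees at most
$$(1,0),\dots,(d,0),\qquad(q,q),\qquad(s_0d^2,s_0),\qquad(sd^2,s),$$
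where $s_0=O(d)$ is the size of $\alpha$. The bihomogeneous Bézout inequality bounds their number by $d!\,q\,s_0s\,(2d^2+1)$. This proves (7), which also bounds the number of isolated zeros and poles of $\beta$.

*Vertical components.* If $t$ is constant on $Y_i$, so is $\mu$, and $F_j$ is a constant minus $R_j$. By Lemma 4.3 and (7), such components contribute $O(d!\,d^4)$ points in total.

*The other components.* On these, neither $Q_z$ nor $\partial_y\alpha$ vanishes identically. Their real loci are unions of circles. Delete the poles of $t,y,z$ and the zeros of $Q_z$ and $\partial_y\alpha$. By (7), this removes $O(d!\,d^4)$ points. What remains lies in $\Sigma$ and has $t$ as a local coordinate, so it contains no full circle. It thus consists of $O(d!\,d^4)$ arcs, each a graph over a $t$-interval in one sheet. We discard arcs on which $F_j\equiv0$, since they contain no point to be counted.

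On a remaining arc, $F_j$ is a nonzero linear combination of $R_j$ and the functions $g_l=W(f_1,\dots,f_j,f_l)$ for $j<l\le n$. By (4),
$$W(g_{j+1},\dots,g_l)=W_j^{\,l-j-1}W_l\not\equiv0.$$
Let $\Omega=W(g_{j+1},\dots,g_n,R_j)$, with derivatives now taken in $t$ along the arc. Lemma 4.2 gives
$$Z(F_j)\le n+2\sum_{l=j+1}^n\big(Z(W_j)+Z(W_l)\big)+2Z(\Omega).\tag{8}$$
If $\Omega\equiv0$, then $R_j$ lies in the span of the $g_l$ and the last term is omitted.

Differentiation along the arc is the vector field $\partial_t-(\partial_t\alpha/\partial_y\alpha)\partial_y$. This field and $R_j$ can be written over a common denominator with all polynomials of size $O(d)$. The last column of $\Omega$ therefore has size $O(d^2)$ over a common denominator. On the other columns the field acts as $\partial_t$, so each has size $O(d)$ over a common denominator. Hence $\Omega$ is the restriction of a single rational function of size $O(d^2)$.

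Now sum (8) over all arcs. The first term contributes $n\cdot O(d!\,d^4)$. By (7), each of the $O(n)$ terms $Z(W_j)$ and $Z(W_l)$ contributes $O(d!\,d^4)$, and $Z(\Omega)$ contributes $O(d!\,d^5)$. Adding the deleted points completes the proof. ∎

**Proof of Lemma 4.5.** Fix $0\le j\le n-2$.

*Genericity.* On a sheet write $h=\sum_lc_lf_l$. For $i<n$, the function $F_i$ does not depend on $c_1,\dots,c_i$, and $\partial F_i/\partial c_{i+1}=W_{i+1}$. Thus $h\mapsto(F_j,F_{j+1})$ is an affine surjection at every point with $W_{j+1}W_{j+2}\ne0$. Let $U\subseteq\Sigma$ be the open set where $W_{j+1}W_{j+2}W_{j+3}\ne0$. Its complement has dimension at most one. By parametric transversality, almost every $h$ has the following properties:

- The set $\mathcal C=\{F_{j+1}=0\}\cap U$ is a smooth curve on which $\mathrm dF_{j+1}\ne0$.
- The set $T_j$ lies in $U$ and consists of simple zeros of $F_j|_{\mathcal C}$.

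*The derivative along $\mathcal C$.* Put $u=F_j/W_{j+1}$ and $v=F_{j+1}/W_{j+2}$. The field $(\partial_yv)\xi-(\xi v)\partial_y$ is tangent to $\mathcal C$ and nowhere zero on it. By (6), $\xi u=0$ on $\mathcal C$. The derivative of $u$ along this field is therefore
$$-(\xi v)\,\partial_yu=\frac{F_{j+2}\,\partial_yR_j}{W_{j+2}^2}.\tag{9}$$
Put $\alpha=\partial_yR_j$ if $j\le n-3$, and $\alpha=R_n\,\partial_yR_j$ if $j=n-2$. In both cases $\alpha$ does not depend on $h$, and it satisfies the hypotheses of Lemma 4.4.

*The ends of $\mathcal C$.* The function
$$\omega=\frac{\big(Q_z\,\Delta^{6n}\,W_{j+1}W_{j+2}W_{j+3}\big)^2}{(1+t^2)^b\,(1+y^2+z^2)^q}$$
is positive on $U$. Since $|\mu_i|$ grows at most linearly in $|t|$, Lemma 4.3 lets us choose $b=O(d^3)$ so that $\{\omega\ge\eta\}$ is a compact subset of $U$ for every $\eta>0$. This function also satisfies the hypotheses of Lemma 4.4.

*Counting.* Let $T\subseteq T_j$ be finite. From each point of $T$, follow the oriented curve $\mathcal C$ to the next point of $T$, possibly the same one, or indefinitely if there is none. This gives $|T|$ disjoint open arcs.

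If an arc ends in $T$, then $u$ vanishes at both ends but not identically, so (9) takes both signs on the arc. For $j\le n-3$, either $F_{j+2}$ vanishes on the arc, which gives a point of $T_{j+1}$, or $\alpha$ takes both signs. For $j=n-2$, the function $\alpha$ takes both signs because $F_n=-R_n$.

If an arc does not end in $T$, it leaves every compact subset of $U$, because $\mathcal C$ is closed in $U$. Then $\omega$ tends to zero along it.

Consequently, for all small $\eta>0$, every arc contains a point of $T_{j+1}$, a point with $\alpha=\eta$, or a point with $\omega=\eta$. The first option is absent when $j=n-2$. By Sard's theorem, we can choose $\eta$ to be a regular value of both $\alpha|_{\mathcal C}$ and $\omega|_{\mathcal C}$. Lemma 4.4, applied to $F_{j+1}$, then bounds the number of points of the last two kinds by $O(d!\,d^5)$. Since $T$ was arbitrary, both assertions follow. ∎

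**Proof of Theorem 4.1.** The space $E$ contains $1$ and $t$. So for almost every $h$, the curve $(t,h,h')$ avoids the set $\{Q=Q_z=0\}$, which has dimension at most one. Since $W_1=W_2=1$, $F_0=h-y$ and $F_1=h'-z$, each zero of $Q(t,h,h')$ gives one point of $T_0$ on each sheet. Lemma 4.5 yields
$$d!\,Z\big(Q(t,h,h')\big)=|T_0|\le(n-1)\cdot O(d!\,d^5)=O(d!\,d^6).$$
The perturbation described after the statement of the theorem extends the bound on sign changes to all $h$ and $Q$. ∎

## Appendix B Non-binary Sensitive Attributes

No polynomial bound holds when the number of groups is unrestricted.

**Proposition B.1.** With $d$ groups, $\lambda=0$ and any common radius $\varepsilon>0$, the robust objective can have $\binom dk$ strict local minimizers.

*Proof.* Take $p_a=1/d$ and $M_a=e_ae_a^\top$. The objective is
$$\frac1d\sum_{a=1}^d\big(\sqrt{P_{aa}}+\sqrt\varepsilon\big)^2=\frac rd+\varepsilon+\frac{2\sqrt\varepsilon}d\sum_{a=1}^d\sqrt{P_{aa}}.$$
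Since $0\le P_{aa}\le1$, the last sum is at least $\operatorname{tr}P=r$. Equality holds exactly at the $\binom dk$ coordinate projections. ∎

Whether the count is polynomial in $d$ for each fixed number of groups greater than two remains open.
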